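# Discovering Relevant Sources under Arbitrary Correlation: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker may consult R of D information sources before each action, and its expected rewards depend on an unknown set of R relevant sources. We study this problem when the sources are arbitrarily correlated. There are $N=\binom DR$ candidate sets, and we assume that every possible observation has probability at least $1/m$. Learning a decision rule for each candidate gives regret $\tilde O(\sqrt{NmT})$ over T rounds. We show that this is not optimal. With one relevant source, the minimax regret is $\tilde\Theta\big(\sqrt{(m+Dm^{3/4})T}\big)$. With two relevant sources among $D\ge m^{3/5}$, it is $\tilde\Theta\big(\sqrt{Nm^{3/5}T}\big)$. Both statements hold for a fixed number of actions and all horizons above a polynomial threshold, and both upper bounds extend to every R. No relevance gap is needed. Our algorithms rank the candidates by a smoothed value. The relevant set always maximizes this value, and it can be estimated before a good decision rule is known.

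## I. Introduction

A clinician who can order only a few tests has to learn which tests to order as well as how to act on their results. Atan and van der Schaar [n.d.] modeled this as a bandit problem. Their algorithm, RS-UCB, has logarithmic regret when the sources are independent and each relevant source has a marginal effect on the rewards. They left two questions open: how to treat correlated sources, and how to match upper and lower bounds in general.

Correlation is the usual situation, since different tests measure the same patient. It also changes the nature of the problem. An irrelevant source can now predict the reward almost as well as a relevant one, so detecting dependence is not enough. The natural alternative is to estimate the reward attainable from each candidate set. That quantity is a nonsmooth functional, and estimating such functionals is typically almost as hard as learning everything.

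We answer both questions in minimax form for one and two relevant sources. Our contributions are as follows.

- We give an algorithm, Relevant Source Smoothed Elimination (RS-SE), whose regret is $\tilde O\big(\sqrt{(m+Nm^{3/4})T}\big)$ for every R under arbitrary correlation (Theorem 1).
- We prove a matching lower bound for $R=1$ (Theorem 2).
- We show that overlapping candidate sets can be learned jointly, although only one is observed in each round. This gives regret $\tilde O\big(\sqrt{(Nm^{3/5}+Dm^{6/5})T}\big)$ for every R (Theorem 3).
- We prove that the exponent 3/5 is optimal for $R=2$ (Theorem 4).

For $R\ge3$ and large D, our results place the exponent of m between 1/2 and 3/5. We do not determine it.

## II. Related Work

The closest work is [Atan and van der Schaar, n.d.]. We keep its protocol and relevance assumption, and drop independence and relevance gaps. Its bounds are gap-dependent, whereas ours are worst-case. Tekin and van der Schaar [2014] learn relevance with all sources visible.

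Arbitrary joint distributions are allowed in the costly-observation model of [Atan and van der Schaar, 2016]. That model has no relevance assumption, and its regret bound grows at least as the square root of the total number of partial observations. Here that number is of order $Nm$ for nearly uniform observations. We know of no earlier bound for correlated sources that improves on $\sqrt{NmT}$ by a polynomial factor.

A second line of work estimates the value of a model faster than it can be learned [Foster et al., 2019, Kong et al., 2020, Lee et al., 2023]. These papers treat linear models with visible contexts. They estimate quadratic surrogates or upper bounds, assume Gaussian contexts, or pay exponentially in the inverse accuracy. We compare candidates without estimating their values.

Several of our tools are known:

- Better information increases every convex functional of the conditional mean [Blackwell, 1953].
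- Unbiased polynomial estimators and moment-matched priors come from functional estimation [Lepski et al., 1999, Cai and Low, 2011]. One-sided moment matching appears in [Juditsky and Nemirovski, 2002].
- The random-sign calculation in Theorem 2 follows Paninski [2008].
- Successive elimination is from [Even-Dar et al., 2006].
- Lemma 4 is a sample compression argument in the spirit of [Littlestone and Warmuth, 1986].
- Fitting many tasks together and removing the half that pass a test is from [Blum et al., 2017].

## III. Problem Formulation

### A. Preliminaries

Pairs $(X_t,Y_t)$ are drawn independently from an unknown distribution. The vector $X_t$ has one coordinate for each of D sources, each with an alphabet of size at most M. The vector $Y_t\in[0,1]^K$ lists the rewards of $K\ge2$ actions.

Fix $1\le R<D$. A *view* is a set of R sources, so there are $N=\binom DR$ views. In round t the decision maker selects a view $S_t$, sees the *context* $X_{t,S_t}$, chooses an action $a_t$, and sees only the reward $Y_{t,a_t}$. Write

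$$f(X)=\mathbb E[Y\mid X],\qquad g_S(x)=\mathbb E[Y\mid X_S=x],\qquad p_S(x)=\mathbb P(X_S=x).$$

### B. Assumptions

**Assumption 1.** *There is an unknown view $S^*$ such that $f(X)$ is a function of $X_{S^*}$.*

**Assumption 2.** *For a known $m\ge M$, every $p_S(x)$ is either zero or at least $1/m$.*

Thus m plays the role of $1/p_{\min}$, and each view has at most m contexts. If the contexts of every view are uniform up to constant factors, then $m\asymp M^R$. Our lower-bound instances have $m\asymp M^R$. Nothing else is assumed about the joint distribution.

### C. Problem Definition

Let $V^*=\mathbb E\max_af_a(X)$. The regret over a known horizon T is

$$\mathrm{Reg}_T=TV^*-\mathbb E\sum_{t=1}^TY_{t,a_t}.$$

The minimax regret $\mathrm{Reg}^*_T$ is the smallest worst-case regret under Assumptions 1 and 2.

The *gap* of action a at $(S,x)$ is $\max_bg_{S,b}(x)-g_{S,a}(x)$. A *rule* $\pi$ on a view S maps contexts to actions. Let $r_\pi(x)$ be the gap of $\pi(x)$, let $V(\pi)$ be the mean reward of $\pi$, and let $\ell(\pi)=V^*-V(\pi)$. The best value of a rule on S is $V_S$.

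Put $L=\lceil C_0\log(TNmK)\rceil$ for a large constant $C_0$. The symbols $\tilde O$ and $\lesssim$ hide factors polynomial in K and L. A quantity is *negligible* if it is at most $(TNmK)^{-100}$.

The upper bounds use polynomially many concentration events, each with negligible failure probability. We argue on their intersection, since the complement contributes $O(1)$ regret.

## IV. Smoothed Values for Relevance Discovery

For a scale $\sigma\in(0,1]$, define

$$\varphi(v)=\sigma\log\sum_ae^{v_a/\sigma},\qquad q(v)=\nabla\varphi(v),\qquad q_S(x)=q(g_S(x)).$$

Our relevance metric is the *smoothed value*

$$\Phi_S=\mathbb E\,\varphi(g_S(X_S)).$$

It can differ from $V_S$ by order $\sigma$. Nevertheless, Lemma 1 will show that nearly maximizing $\Phi_S$ loses much less than $\sigma$ in true value.

The algorithms maintain a set of active views and a rule $\pi_S$ for each. Every pair $(S,x)$ is a K-armed bandit with mean vector $g=g_S(x)$. We use five routines, each run on fresh data. The first two act on a single such bandit.

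**Shortlist$(\sigma)$.** Run levels $j=0,1,\dots$ up to the first j with $2^{-j}\le\sigma/100$. At level j, estimate each remaining action to within $2^{-j}$ from $O(L4^j)$ pulls. Discard those trailing the best estimate by more than $L\sigma+2^{1-j}$. Return the remaining set A and the last estimates $\hat g$.

**Probe$(\sigma,b)$.** Return an estimate F of $\varphi(g)-g_b$ and an estimate Q of $q(g)$. These are constructed in Lemma 2.

**Survey$(S,\sigma,k)$.** Play $\pi_S$ for k rounds and record the contexts $x_1,\dots,x_k$. Attach to each $x_i$ two independent probes with $b=\pi_S(x_i)$. Keep observing S until all probes finish. If the arriving context has an unfinished probe, make its next pull. Otherwise play $\pi_S$.

**Repair$(S,\rho)$.** Observe S for $\tilde O(m/\rho^2)$ rounds. Run Shortlist$(\rho)$ at every context, and play $\pi_S$ where it has finished. The results define a map "fix" on rules for S:

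- $\mathrm{fix}(\pi)$ keeps $\pi(x)$ if it is in A and its estimate is within $3\rho/2$ of the best.
- Otherwise $\mathrm{fix}(\pi)$ uses the empirically best action.

Finally set $\pi_S\leftarrow\mathrm{fix}(\pi_S)$.

**Screen$(\sigma,\varepsilon)$.** Take $k=\tilde O(\varepsilon^{-2})$ sufficiently large. For each active S, let $\hat\Phi_S$ be the mean reward of $\lceil k/\sigma^2\rceil$ plays of $\pi_S$, plus the mean output F of Survey$(S,\sigma,k)$. Deactivate the views with $\hat\Phi_S<\max_{S'}\hat\Phi_{S'}-2\varepsilon\sigma$.

```
Activate all views, with arbitrary rules.
for σ = 1, 1/2, 1/4, ... down to the first σ ≤ (N m^(5/4) / T)^(1/2) do
    Repair(S, σ) for every active S
    Screen(σ, m^(-1/2))
end for
Keep any active view and run UCB separately at each of its contexts.
```
Fig. 1: Pseudocode of RS-SE. Execution stops at time T.

## V. Analysis of RS-SE

### A. Preliminaries

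**Lemma 1.** *The view $S^*$ maximizes $\Phi_S$. If $\Phi_{S^*}-\Phi_S\le4\varepsilon\sigma$ with $\varepsilon\le1$, then*

$$\mathbb E\|q(f(X))-q_S(X_S)\|_2^2\le8\varepsilon\qquad\text{and}\qquad V^*-V_S\lesssim\sigma\sqrt\varepsilon.$$

*Proof.* Direct calculation gives

$$\varphi(v)-\varphi(w)-\langle q(w),v-w\rangle=\sigma\,\mathrm{KL}(q(w)\|q(v)).$$

Take $v=f(X)$ and $w=g_S(X_S)=\mathbb E[v\mid X_S]$. The linear term has mean zero, and $\mathbb E\varphi(v)=\Phi_{S^*}$ by Assumption 1. Hence

$$\Phi_{S^*}-\Phi_S=\sigma\,\mathbb E\,\mathrm{KL}(q(w)\|q(v))\ge0.$$

Pinsker's inequality gives the first bound.

For the second, let $q'$ be a probability vector whose largest coordinate is b. Let a maximize $v_a$, and put $y=(v_a-v_b)/\sigma$. Then $q_a(v)-q_b(v)\ge(1-e^{-y})/K$, while $q'_a-q'_b\le0$. Therefore

$$\min(y,1)\le3K\|q(v)-q'\|_2.\tag{1}$$

Now take $q'=q(w)$. Since $q'_b\ge1/K$ and $q_b(v)\le e^{-y}$, we have $\mathrm{KL}(q'\|q(v))\ge y/K-\log K$. Thus

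$$y\le K\,\mathrm{KL}(q'\|q(v))+(1+K\log K)\min(y,1).$$

Finally $V^*-V_S=\sigma\mathbb Ey\lesssim\sigma(\varepsilon+\sqrt\varepsilon)$. □

We need to estimate $\Phi_S$ much more accurately than $\sigma$, so the estimate at each context must be nearly unbiased.

**Lemma 2.** *A probe can be implemented with $\tilde O(\sigma^{-2})$ pulls so that the following hold.*

1. *Except with negligible probability, the gaps of its pulls of actions other than b sum to $\tilde O(1/\sigma)$.*
2. *After a modification on an event of negligible probability, F and Q have negligible bias, $|F-(\varphi(g)-g_b)|=O(\sigma)$, and $\|Q\|_\infty\le4$.*

*Proof.* Run Shortlist$(\sigma)$. If any of its estimates fails, replace the outputs by the true values for the analysis.

Otherwise the best action remains, and discarded actions have gap above $L\sigma$. Actions pulled at level j have gap at most $L\sigma+2^{3-j}$, so the gaps sum to $\tilde O(1/\sigma)$. All actions in A have gap $O(L\sigma)$.

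Omitting the discarded actions changes $\varphi(g)$ and $q(g)$ by $O(Ke^{-L})$. On A, put $w=q(\hat g)$ and $v=(g-\hat g)/\sigma$, so $\|v\|_\infty\le1/100$. With all sums over A,

$$\varphi(g)=\varphi(\hat g)+\sigma\log\sum_aw_ae^{v_a},\qquad q_a(g)=\frac{w_ae^{v_a}}{\sum_{a'}w_{a'}e^{v_{a'}}}.$$

Let $\psi(v)$ be the logarithm or one of the ratios. It is holomorphic and bounded by 2 on the complex polydisc $\|v\|_\infty\le1/4$. By Cauchy's estimate, its homogeneous Taylor term of degree j satisfies $|P_j(v)|\le2\cdot4^j\|v\|_\infty^j$.

Let $B_j$ be the symmetric multilinear form with $B_j(v,\dots,v)=P_j(v)$. For independent uniform signs $e_i$, the polarization formula reads

$$B_j(v_1,\dots,v_j)=\frac1{j!}\,\mathbb E\Big[e_1\cdots e_j\,P_j\Big(\sum_ie_iv_i\Big)\Big].$$

Since $j^j/j!\le e^j$, it gives $|B_j(v_1,\dots,v_j)|\le2(4e)^j\prod_i\|v_i\|_\infty$.

Take L independent batches of $O(L/\sigma^2)$ pulls of each action in A. From batch i form $W_i=(\text{batch mean}-\hat g)/\sigma$, clipped coordinatewise to $[-1/25,1/25]$. By Hoeffding's inequality, $\|\mathbb EW_i-v\|_\infty\le e^{-L}/\sigma$. The estimator

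$$\hat\psi=\sum_{j=0}^LB_j(W_1,\dots,W_j)$$

is bounded by $\sum_j2\cdot2^{-j}\le4$. By independence, its mean is $\sum_{j\le L}P_j(\mathbb EW_1)=\psi(v)+O(2^{-L}/\sigma)$.

This gives Q, with zeros outside A, and an estimate of $\varphi(g)$. To obtain F, subtract the mean of $O(L/\sigma^2)$ further pulls of b. That mean is within $\sigma$ of $g_b$ except with negligible probability. □

To account for regret, *charge* a round on view S the amount $\ell(\pi_S)$. If the action played differs from $\pi_S(x)$, add its gap. Charges are nonnegative, and the expected regret is at most the expected total charge.

**Lemma 3.** *Write $\ell=\ell(\pi_S)$ and $r=r_{\pi_S}$.*

1. *Repair$(S,\rho)$ has charge $\tilde O(m/\rho+m\ell/\rho^2)$. For every rule $\pi$ on S, $r_{\mathrm{fix}(\pi)}\le\min(r_\pi,2\rho)$.*
2. *Survey$(S,\sigma,k)$ has charge $\tilde O(k/\sigma+(m+k)\ell/\sigma^2)$.*
3. *Let $m^{-1/2}\le\varepsilon\le1$. Suppose $S^*$ is active, and every active view has $\mathbb Er^2\lesssim\sigma^2$ and $\max r\lesssim\sigma/\varepsilon$. Then Screen$(\sigma,\varepsilon)$ keeps $S^*$, and each survivor has $\Phi_{S^*}-\Phi_S\le4\varepsilon\sigma$. The charge per view is $\tilde O\big(1/(\varepsilon^2\sigma)+m\ell/\sigma^2\big)$.*

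*Proof.* (1) By Assumption 2 and a Chernoff bound, all of the at most m shortlists finish in time. Each has total gap $\tilde O(1/\rho)$. The map fix keeps every action of gap at most $\rho$, and none of gap above $2\rho$. Its replacement action has gap at most $\rho/50$.

(2) A context x occurs among $x_1,\dots,x_k$ at most $2kp_S(x)+O(L)$ times. This is $\tilde O((m+k)p_S(x))$, because $mp_S(x)\ge1$. Hence $\tilde O((m+k)/\sigma^2)$ rounds supply all the arrivals needed. Lemma 2 bounds the remaining charge.

(3) We have

$$\Phi_S=V(\pi_S)+\mathbb E\big[\varphi(g_S(X_S))-g_{S,\pi_S(X_S)}(X_S)\big].$$

The contexts $x_i$ are independent with law $p_S$. Different probes use different rewards, so their outputs are independent given these contexts. Also $|F|\lesssim\sigma+r(x_i)$. Bernstein's and Hoeffding's inequalities give

$$|\hat\Phi_S-\Phi_S|\lesssim\frac\sigma{\sqrt k}+\frac\sigma{\varepsilon k}.$$

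For a suitable $k=\tilde O(\varepsilon^{-2})$ this is at most $\varepsilon\sigma$. Lemma 1 and part (2) now give the claims. □

### B. Regret Analysis of RS-SE

**Theorem 1.** *For every R and $T\ge Nm^{5/4}$, RS-SE satisfies*

$$\mathrm{Reg}_T=\tilde O\Big(\sqrt{(m+Nm^{3/4})\,T}\Big).$$

*Proof.* We claim that, at the start of the phase with scale $\sigma$, the view $S^*$ is active and every active view has $\ell(\pi_S)\lesssim\sigma$. This is trivial for $\sigma=1$.

After Repair, all gaps of $\pi_S$ are at most $2\sigma$, so Lemma 3(3) applies with $\varepsilon=m^{-1/2}$. By Lemma 1, every survivor has

$$V^*-V_S\lesssim\sigma m^{-1/4}.$$

It follows that $\ell(\pi_S)\le V^*-V_S+2\sigma\lesssim\sigma$. The hidden factor does not depend on the preceding phase, which proves the claim.

By Lemma 3, a phase has charge $\tilde O(Nm/\sigma)$, and these charges form a geometric series. Running UCB [Auer et al., 2002] on at most m contexts loses $\tilde O(\sqrt{mT})$ relative to $V_S$. With $\sigma$ now the last scale,

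$$\mathrm{Reg}_T\lesssim Nm/\sigma+T\sigma m^{-1/4}+\sqrt{mT}.$$

Substitute $\sigma\asymp(Nm^{5/4}/T)^{1/2}$. □

### C. Lower Bounds

Detecting an advantage $\Delta$ spread over m contexts takes about $n=\sqrt m/\Delta^2$ observations of a source. Correlation can make these observations expensive. If each source encodes a common signal in its own unknown way, the first n observations cost $\sqrt{mn}=m^{3/4}/\Delta$.

**Theorem 2.** *Let $R=1$, $m\ge4$ and $T\ge Dm^{5/4}$. For an absolute constant $c>0$,*

$$\mathrm{Reg}^*_T\ge c\sqrt{(m+Dm^{3/4})\,T}.$$

*Proof.* Set

$$k=\lfloor m/4\rfloor,\qquad n=\Big\lfloor\frac T{Dk^{1/4}}\Big\rfloor,\qquad\tau=\frac14\sqrt{\frac kn},\qquad\Delta=\tau k^{-1/4}.$$

Then $k\le n\le T/2$. Draw tables $\xi_1,\dots,\xi_D,v\in\{\pm1\}^k$ independently and uniformly.

In each round, draw a uniform mode in $\{1,2\}$ and independent uniform indices $I_d\in[k]$. Source d shows the mode, $I_d$, and a sign $B_d$.

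- In mode 1, draw a uniform sign Z. Set $B_d=Z\xi_d(I_d)$ and $z=\tau Z$.
- In mode 2, the $B_d$ are independent and uniform. Instance 0 has $z=0$. Instance $d\in[D]$ has $z=\Delta v(I_d)B_d$.

Let $Y_1\sim\mathrm{Bernoulli}((1+z)/2)$ and $Y_2=1-Y_1$, and let all other actions pay zero. Both assumptions hold.

We may reveal $Y_1$ in every round. Given the tables, each source then supplies an independent stream of samples $(X_d,Y_1)$. Let $T_d$ count the uses of source d. Let $\mathbb P_0,\mathbb P_d$ be the laws averaged over the tables.

*Case 1: $\mathbb P_0(T_d>n)\ge1/2$ for all d.* Let $e_{d,j}\le1/2$ be the posterior error probability for guessing $\xi_d(i)$ from the first $j-1$ samples of stream d, averaged over i. Other streams carry no information about $\xi_d$. So the j-th use of source d has conditional regret at least $\tau e_{d,j}/2$.

Flipping $\xi_d(i)$ changes the law of n samples by KL divergence at most $3\tau^2n/(2k)=3/32$. The total variation distance is therefore at most 1/4, and $\mathbb E[1/2-e_{d,j}]\le1/8$ for $j\le n$. Consequently

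$$\mathbb E\big[e_{d,j}\mathbf 1\{T_d\ge j\}\big]\ge\tfrac12\mathbb P_0(T_d\ge j)-\tfrac18\ge\tfrac18.$$

The regret in instance 0 is at least $Dn\tau/16$.

*Case 2: $\mathbb P_0(T_d>n)<1/2$ for some d.* Given the tables $\xi$, instances 0 and d differ only in stream d. For its first n samples, with $v'$ an independent copy of v,

$$\chi^2=\mathbb E\Big(1+\frac{\Delta^2\langle v,v'\rangle}{2k}\Big)^n-1\le\exp\Big(\frac{n^2\Delta^4}{8k}\Big)-1=e^{1/2048}-1.$$

The event $\{T_d>n\}$ is determined by these samples, the other streams and the policy's randomness. Hence $\mathbb P_d(T_d\le n)\ge2/5$. In instance d, a round on any other source has regret at least $\Delta/4$. The regret is therefore at least $T\Delta/20$.

Both bounds are of order $\sqrt{Dm^{3/4}T}$. For the term $\sqrt{mT}$, make all sources identical in instance 0. There is then a single stream, and Case 1 with $n=T$ and $\tau=\frac14\sqrt{k/T}$ gives regret $\Omega(\sqrt{kT})$. □

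**Corollary 1.** *For $R=1$, fixed K and $T\ge Dm^{5/4}$, the minimax regret is $\tilde\Theta\big(\sqrt{(m+Dm^{3/4})T}\big)$.*

**Remark 1.** For any fixed R, the classical argument of Case 2 gives $\Omega(\sqrt{Nm^{1/2}T})$ when $m\ge2^R$, $N\ge4$ and $T\ge N\sqrt m$. Use mode 2 alone, with $k=\lfloor m^{1/R}/2\rfloor$ and $z=\Delta v(I_{S^*})\prod_{d\in S^*}B_d$. Take $n=\lfloor2T/N\rfloor$ and $\Delta=k^{R/4}/(4\sqrt n)$, and consider the view least used when $z=0$.

## VI. Extension to Overlapping Sets of Sources

For $R\ge2$ there are many more views than sources. The views that survive screening nearly determine the same quantity, $q(f(X))$. This forces their decision rules to have a short common description.

### A. Joint Learning

Fix $\sigma$ and $\varepsilon\in[m^{-1/2},1]$. Consider lists of $\lceil mL\rceil$ pairs $(x^i,w^i)$. Here $x^i$ is a value of the full vector X, and $w^i$ lies in a fixed minimal Euclidean $\sqrt\varepsilon$-net of the probability simplex.

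A list G defines a predictor on every view. Set $G_S(x)=w^i$ for the first i with $x^i_S=x$, and use the uniform vector if there is no such i. The class $\mathcal G$ of lists has $\log|\mathcal G|=\tilde O(Dm)$. Define

$$d_S(G)=\mathbb E\|G_S(X_S)-q_S(X_S)\|_2^2.$$

**Lemma 4.** *Let U be a nonempty set of views with $\Phi_{S^*}-\Phi_S\le4\varepsilon\sigma$. Then some $G\in\mathcal G$ satisfies $|U|^{-1}\sum_{S\in U}d_S(G)\le19\varepsilon$.*

*Proof.* Draw the $x^i$ independently from the law of X, and let $w^i$ be the net point nearest to $q(f(x^i))$. A context x of S is unmatched with probability at most $e^{-L}$. Given that it is matched, the first match has the law of X conditioned on $X_S=x$. By Lemma 1,

$$\mathbb E\,d_S(G)\le2\cdot8\varepsilon+2\varepsilon+2e^{-L}\le19\varepsilon.$$

Average over U. □

The decision maker never sees a full vector. It needs only the existence of a good list, which it then fits by least squares.

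Figure 2 gives the resulting algorithm, Joint RS-SE (JRS-SE). It uses

$$\lambda=m^{1/5},\qquad\varepsilon=\lambda^{-2},\qquad H=Nm^{3/5}+Dm^{6/5},\qquad C_1=1500K^2.$$

Let $\Delta_0$ be the largest power of two not exceeding $\lambda^{-2}$, and take $n_0=\tilde O(Dm/\varepsilon)$ sufficiently large.

```
Run the phases of RS-SE for σ = 1, 1/2, ..., Δ0.
for Δ = Δ0, Δ0/2, ... while Δ ≥ (H/T)^(1/2) do
    σ = λΔ,  ρ = λ²Δ
    1. Repair(S, ρ) for every active S.
    2. Screen(σ, ε). Let U be the set of active views.
    3. while U is not empty do
         a. Survey(S, σ, ⌈n0/|U|⌉) for each S in U. Let G be the list
            minimizing the sum of |G_S(x_i) - Q_i|² over all these surveys.
         b. For each S in U, run a new Survey(S, σ, Õ(1/ε²)) and
            average <Q_i - G_S(x_i), Q'_i - G_S(x_i)>.
         c. If the average for S is at most 79ε, remove S from U
            and set π_S = fix(argmax G_S).
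    4. Estimate each V(π_S) to within Δ by playing π_S. Deactivate
       the views trailing the best estimate by more than (C1+2)Δ.
end for
Play the rule of any active view until time T.
```
Fig. 2: Pseudocode of JRS-SE. Here $Q_i,Q_i'$ are the outputs of the two probes at $x_i$, and fix comes from Step 1.

**Theorem 3.** *For every R and $T\ge Nm^{11/5}$, JRS-SE satisfies*

$$\mathrm{Reg}_T=\tilde O\Big(\sqrt{(Nm^{3/5}+Dm^{6/5})\,T}\Big).$$

*Proof.* We show that each phase starts with $S^*$ active and $\ell(\pi_S)\lesssim\Delta$ for all active S. By the proof of Theorem 1, the initialization achieves this at charge

$$\tilde O(Nm/\Delta_0)=\tilde O(Nm^{7/5})\le\tilde O(\sqrt{HT}).$$

Consider one phase, and recall that $m=\lambda^5$.

*Steps 1 and 2.* Repair has charge $\tilde O(\lambda^3/\Delta)$ per view. Afterwards $r=r_{\pi_S}$ satisfies $r\le2\rho\le2\sigma/\varepsilon$ and $\mathbb Er\lesssim\Delta$. Hence $\mathbb Er^2\lesssim\rho\Delta=\sigma^2$, and Lemma 3(3) applies. The charge of Screen per view is

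$$\tilde O(\lambda^4/\sigma+m\Delta/\sigma^2)=\tilde O(\lambda^3/\Delta).$$

Every survivor satisfies the hypothesis of Lemma 4.

*Step 3a.* Let $\bar d(G)$ be the average of $d_S(G)$ over U. For a fixed G, consider the independent variables

$$\|G_S(x_i)-Q_i\|_2^2-\|q_S(x_i)-Q_i\|_2^2.$$

They are bounded by $O(K)$ and have second moments $O(Kd_S(G))$. Their means are $d_S(G)$, up to negligible error. There are at least $n_0$ of them, equally many for each view.

By Bernstein's inequality and a union bound, their average is within $(\bar d(G)+\varepsilon)/3$ of $\bar d(G)$ for all $G\in\mathcal G$. By Lemma 4, the minimizer has $\bar d(G)\le39\varepsilon$. At least half of the views in U therefore have $d_S(G)\le78\varepsilon$.

*Step 3b.* The two probes at $x_i$ are conditionally independent. So the inner products are bounded by $O(K)$ and have mean $d_S(G)$, up to negligible error. Their average is within $\varepsilon$ of $d_S(G)$.

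At least half of U is thus removed, and each removed view has $d_S(G)\le80\varepsilon$. The loop has $O(\log N)$ iterations. By Lemma 3(2), its total charge is

$$\tilde O(n_0/\sigma+N\lambda^3/\Delta)=\tilde O\big((Dm\lambda+N\lambda^3)/\Delta\big)=\tilde O(H/\Delta).$$

*Step 3c.* Let $r'$ be the gap function of the rule $\arg\max G_S$. By (1),

$$\mathbb E\min(r'/\sigma,1)^2\le720K^2\varepsilon.$$

By Lemma 3(1), the new rule satisfies

$$V_S-V(\pi_S)\le\mathbb E\min(r',\sigma)+2\rho\,\mathbb P(r'>\sigma)\le27K\Delta+1440K^2\Delta\le C_1\Delta.$$

*Step 4.* The new rules have $\ell(\pi_S)\lesssim\Delta$, so this step has charge $\tilde O(1/\Delta)$ per view. Since $\ell(\pi_{S^*})\le C_1\Delta$, the view $S^*$ survives. Every survivor has $\ell(\pi_S)\le(2C_1+4)\Delta$. This restores the invariant, with a constant that does not depend on the phase.

The phase charges sum to $\tilde O(\sqrt{HT})$, and the final rule loses $\tilde O(\sqrt{H/T})$ per round. □

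### B. A Matching Lower Bound for Two Sources

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for $R=2$, $D\ge9$, $m\ge C$ and $T\ge(Dm)^C$,*

$$\mathrm{Reg}^*_T\ge c\,\frac{\sqrt{Nm^{3/5}T}}{(\log m)^{12/5}}.$$

We will give about half of the views their own independent reward tables, each resembling the table of $S^*$. The difficulty is that all these tables must be conditional means of one function of $X_{S^*}$.

Split the sources into two groups of sizes $\lfloor D/2\rfloor$ and $\lceil D/2\rceil$. A *cross view* contains one source from each group. The number of cross views is $N'\ge\max(20,N/2)$.

Let k be the largest integer with $16(2k+2)^2\le m$. For this subsection, with $c_0>0$ a small absolute constant, set

$$J=\lceil3\log_2k\rceil,\qquad\Lambda=10^4J^4,\qquad\lambda=(k/\Lambda)^{2/5},$$

$$\Delta=\sqrt{c_0N'\lambda^3/T},\qquad u=\Delta/\lambda,\qquad\tau=\lambda\Delta,\qquad s=\Lambda\tau.$$

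Taking C large makes $\lambda$ large. It also makes s smaller than any prescribed inverse polynomial in $Dm$.

**Lemma 5.** *There are probability measures $\mu_0$ on $[-s,0]$ and $\mu_1$ on $[-s,s]$ with equal moments up to order J, such that $\zeta\sim\mu_1$ satisfies*

$$\mathbb P(\zeta=\Delta)\ge\tfrac18,\qquad\theta:=\mathbb P(\zeta=-3\tau)\in[\lambda^{-2},2\lambda^{-2}],$$

$$|\mathbb E\zeta|\le u/100,\qquad\mathbb E|\zeta|\le\Delta,\qquad\mathbb E\zeta^2\le73J^4\Delta^2.$$

*Proof.* Let $\nu=\frac18(\delta_\Delta+\delta_{-\Delta})+\lambda^{-2}(\delta_{3\tau}+\delta_{-3\tau})$. Let P be a polynomial of degree at most J with $|P|\le1$ on $[-s,0]$.

Markov's inequality for polynomials, applied repeatedly, gives $|P^{(j)}(0)|\le(2J^2/s)^j$. Hence $|P(y)+P(-y)-2P(0)|\le8J^4y^2/s^2$ for $|y|\le3\tau$, and

$$\Big|\int(P-P(0))\,d\nu\Big|\le73J^4\Delta^2/s^2.$$

By the Hahn–Banach and Riesz theorems, this linear functional is represented by a signed measure $\omega_+-\omega_-$ on $[-s,0]$. Its total variation is at most $73J^4\Delta^2/s^2\le\lambda^{-2}$.

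Let $\mu_0$ be $\omega_+$ and let $\mu_1$ be $\nu+\omega_-$, each completed to a probability measure by an atom at zero. Their moments agree up to order J. The bounds on the mean and second moment follow by computing under $\mu_0$. The other bounds follow from the form of $\mu_1$. □

Call a $k\times k$ table *typical* if, in every row and every column:

- the average entry is at most $u/50$ in absolute value;
- the average absolute entry is at most $\tau$;
- the frequency of $-3\tau$ lies in $[0.99\theta,1.01\theta]$;
- the frequency of $\Delta$ is at least 1/10.

A table with independent $\mu_1$ entries is typical with probability $1-o(1)$ as $k\to\infty$. Indeed, by Bernstein's inequality the averages deviate by $O(J^{5/2}\Delta/\sqrt k+Js/k)$, which is $o(u)$ because $\lambda\le k^{2/5}$. The frequencies concentrate because $k\theta\ge k^{1/5}$.

Action 1 is *risky* and pays $\mathrm{Bernoulli}(1/2+z)$, where z is a function of $X_{S^*}$. All other actions pay exactly 1/2. The alphabet is $\Sigma\cup\{\star_0,\star_1\}$, where $\Sigma=[k]\times\{\pm1\}$.

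A context in $\Sigma^2$ of a cross view is *tied* if its two signs agree, and *shallow* if they differ. All other contexts, including every context of a non-cross view, are *outer*. Put

$$h_0=\frac u{48s},\qquad h_1=\frac14,\qquad h=\frac{h_0}{2m}.$$

Note that $1/h$ is polynomial in m and does not depend on T.

**Lemma 6.** *Fix a cross view $S^*$, a typical table $\zeta^{S^*}\in[-s,s]^{k\times k}$, and tables $\zeta^S\in[-s,0]^{k\times k}$ for the other cross views. There is an instance satisfying Assumptions 1 and 2 with the following properties.*

1. *The context law of each view depends on neither $S^*$ nor the tables. In a cross view, the contexts in $\Sigma^2$ are equally likely.*
2. *At a tied context of S with indices $(i,j)$, the mean of z is $\zeta^S_{ij}$.*
3. *At a shallow context, the mean of z is $-\tau$ in $S^*$ and $-\tau-2u$ in every other cross view.*
4. *At an outer context, the mean of z is at most $-h$. It is within $9Nms$ of a number $\bar z_S(x)\in[-1/4,0]$ that depends on neither $S^*$ nor the tables.*

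*Proof.* Write $S^*=\{d_1,d_2\}$ and $\zeta=\zeta^{S^*}$. Define z from the context of $S^*$:

$$z=\begin{cases}\zeta_{ij}&\text{if it is tied, with indices }(i,j),\\-\tau&\text{if it is shallow},\\-h_1&\text{if it contains }\star_1,\\-h_0&\text{otherwise.}\end{cases}$$

Assumption 1 holds by construction, as do (2) and (3) for $S^*$.

Let $\gamma_{ij}=\mathbf 1\{\zeta_{ij}=-3\tau\}$, with row, column and overall averages $\gamma_{i\cdot},\gamma_{\cdot j},\gamma_{\cdot\cdot}$. Set

$$\kappa_{ij}=\tfrac12\big(\gamma_{ij}-\gamma_{i\cdot}-\gamma_{\cdot j}+\gamma_{\cdot\cdot}+1.03\,\theta\big).$$

Typicality gives $0\le\kappa_{ij}-\gamma_{ij}/2\le0.03\,\theta$. Every row and column of $\kappa$ has average exactly $0.515\,\theta$.

The law of X is a mixture of three kinds of events.

- *Main event, with probability 1/2.* Every source shows a symbol in $\Sigma$, with independent uniform indices $I_d$. With probability $\kappa_{I_{d_1}I_{d_2}}$ the signs are *scrambled*, meaning independent and uniform. Otherwise each group shares one sign, and the two group signs are independent and uniform.
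- *A private event for each cross view S, with probability $\eta=32s$.* Draw $x\in\Sigma^2$ uniformly and $Z_0\sim\mathrm{Bernoulli}(w_S(x))$. The sources of S show x, except that each symbol is independently erased to $\star_0$ with probability 1/2. Let Z be $Z_0$ plus the number of erasures, modulo 2. All other sources show $\star_Z$. We set $w_{S^*}=0$ and choose the other $w_S$ below.
- *Padding, with the remaining probability, which is at least 1/4.* Draw a uniform bit Z and a uniform group. That group shows $\star_Z$. The other sources are independent and uniform, on the whole alphabet if $Z=1$ and on $\Sigma\cup\{\star_0\}$ if $Z=0$.

In the padding, and in the private events of views other than $S^*$, we have $z=-h_Z$.

*Context laws.* In the main event, a cross view is uniform on $\Sigma^2$. For a pair within one group, the probability of scrambling given the pair's indices is $0.515\,\theta$.

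In the private event of S, the law of $X_S$ does not involve $w_S$. Any other view contains at most one source of S. The erasure bit of the unseen source makes Z uniform and independent of the seen symbol. The padding involves neither $S^*$ nor the tables. This proves (1).

Padding gives every outer context probability at least $1/(16(2k+2)^2)\ge1/m$. The main event gives every other context probability $1/(8k^2)$. So Assumption 2 holds.

*Outer contexts.* Let $\bar z_S(x)$ be the contribution of the padding to $\mathbb E[z\mathbf 1\{X_S=x\}]$, divided by $p_S(x)$. It lies in $[-1/4,-h_0/m]$. The other events contribute at most $s/2+N'\eta/4\le9Ns$ in absolute value, before division by $p_S(x)$. Since $9Nms\le h$ for C large, (4) follows.

*Tied and shallow contexts of $S\ne S^*$.* Condition on the main event, on all indices, and on the signs of S. Without scrambling, $S^*$ is tied exactly when S is. With scrambling, $S^*$ is tied with probability 1/2. With $(i,j)=(I_{d_1},I_{d_2})$, the mean of z is therefore

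$$\zeta_{ij}+e_{ij}\ \text{ if S is tied},\qquad-\tau-e_{ij}\ \text{ if S is shallow},\qquad e_{ij}=-\tfrac12\kappa_{ij}(\zeta_{ij}+\tau).$$

Let $F(x)$ be the mean of z given the main event and $X_S=x$. It averages these expressions over a row, a column or the whole table.

The part $\gamma/2$ of $\kappa$ contributes between $0.495\,\theta\tau$ and $0.505\,\theta\tau$ to the average of e. The rest contributes at most $0.03\,\theta\tau$ in absolute value. Since $\theta\tau\in[u,2u]$, the average of e lies in $[0.46u,1.07u]$.

Let $y(x)\in[-s,0]$ be the mean required by (2) or (3). In both cases, the preceding bounds and typicality give

$$u/3\le F(x)-y(x)\le2s.$$

The only other event that produces x is the private event of S with no erasure. There the mean of z is $-\bar h(x)$, where $\bar h(x)=h_0+(h_1-h_0)w_S(x)$. The overall mean at x is

$$\frac{F(x)/2-\eta\bar h(x)/4}{1/2+\eta/4}.$$

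It equals $y(x)$ when $\bar h(x)=2(F(x)-y(x))/\eta-y(x)$. This number lies in $[h_0,1/8+s]\subseteq[h_0,h_1]$, so a suitable $w_S(x)\in[0,1]$ exists. □

*Proof of Theorem 4.* For a cross view S, let $\mathbb P_S$ be the random instance of Lemma 6 with $S^*=S$. The table of S has independent $\mu_1$ entries, conditioned on being typical. All other tables have independent $\mu_0$ entries.

Let $\mathbb P_0$ be a reference environment with the same context laws. All its tables are drawn from $\mu_0$, its shallow means are $-\tau-2u$, and its outer means are $\bar z_S(x)$. It is defined view by view and need not be a valid instance.

*Regret accounting.* Under $\mathbb P_S$ we have $V^*\ge1/2+\Delta/40$, and every other view has value 1/2. Let $T_S$ count the uses of S. Let $T_{\rm sh}$ and $T_{\rm out}$ count all risky pulls at shallow and at outer contexts. Then

$$\mathrm{Reg}_T\ge\mathbb E_S\Big[\frac\Delta{40}(T-T_S)+\tau T_{\rm sh}+hT_{\rm out}\Big].$$

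Suppose a policy has regret at most $\Delta T/800$ on every instance. By Markov's inequality, with $\mathbb P_S$-probability at least 9/10,

$$T_S>T/2,\qquad T_{\rm sh}\le\Delta T/\tau,\qquad T_{\rm out}\le\Delta T/h.$$

Halt the policy just before it would violate either of the last two bounds. We still have $\mathbb P_S(T_S>T/2)\ge9/10$.

*A rarely examined view.* Put $n=\lfloor10T/N'\rfloor\le T/2$ and $n_1=\lfloor10\Delta T/(\tau N')\rfloor$. Let $E_S$ be the event that S is used more than n times, or receives more than $n_1$ shallow risky pulls. Then $\mathbb P_S(E_S)\ge9/10$.

In any run, at most $N'/5$ of the events $E_S$ occur. So we can fix S with $\mathbb P_0(E_S)\le1/5$.

Generate observations from streams that are independent given the tables. The event $E_S$ is determined by the policy's randomness and by:

- (a) the first $\lfloor\Delta T/h\rfloor$ risky rewards at each outer context of each view;
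- (b) the first $n_1$ shallow risky rewards of S;
- (c) the first n contexts of S, with the risky rewards at those that are tied;
- (d) the context, tied-reward and shallow-reward streams of the other views.

Part (d) has the same law under $\mathbb P_S$ and $\mathbb P_0$. We change the other parts in turn and bound the total variation cost. All Bernoulli means lie in $[1/4,3/4]$, where KL divergence is at most six times the squared difference of means.

*Part (a).* Given the tables, replacing the outer means by $\bar z$ costs KL divergence $O\big(Nm\cdot(\Delta T/h)\cdot(Nms)^2\big)$. Since $\Delta^2T=c_0N'\lambda^3$, this is at most $\Delta$ times a fixed polynomial in $Dm$. It is arbitrarily small for C large.

After this replacement the four parts are independent. We may then remove the conditioning on typicality, at cost $o(1)$.

*Part (b).* The KL divergence is $O(n_1u^2)=O\big(T\Delta^2/(N'\lambda^3)\big)=O(c_0)$.

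*Part (c).* Condition on the contexts, and let $n_{ij}$ count the tied ones with indices $(i,j)$. Code their rewards as signs $W_l$. Relative to fair signs, the mixture density is $\mathbb E_\zeta\prod_l(1+2\zeta W_l)$.

Products over distinct subsets of signs are orthonormal, and the moments of $\mu_0$ and $\mu_1$ agree up to order J. The squared $L^2$ distance between the two mixture densities is thus at most

$$4\sum_{l>J}\binom{n_{ij}}l(2s)^{2l}.$$

We have $\mathbb E\binom{n_{ij}}l\le(n/k^2)^l$. Also $4ns^2/k^2\le40c_0\Lambda^2\lambda^5/k^2=40c_0\le1/4$. So the expected total variation distance for one entry is at most $2^{-J}$. The entries are independent, and the total is at most $k^22^{-J}\le1/k$.

For small $c_0$ and large C, these costs sum to less than 1/2. This contradicts $\mathbb P_S(E_S)-\mathbb P_0(E_S)\ge7/10$. Hence $\mathrm{Reg}^*_T\ge\Delta T/800$, which is of order $\sqrt{NT}\,(k/\Lambda)^{3/5}$. Finally, $k\asymp\sqrt m$ and $\Lambda\asymp\log^4m$. □

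**Corollary 2.** *Under the conditions of Theorem 4, with K fixed and $D\ge m^{3/5}$, the minimax regret is $\tilde\Theta\big(D\,m^{3/10}\sqrt T\big)$.*

*Proof.* Here $Dm^{6/5}=O(Nm^{3/5})$. Combine Theorems 3 and 4. □

## VII. Conclusion and Future Work

Relevant sources can be discovered under arbitrary correlation at a cost polynomially below that of learning every candidate. In the squared regret per round, $(\mathrm{Reg}^*_T)^2/T$, each candidate contributes $m^{3/4}$ when one source is relevant. It contributes $m^{3/5}$ when two of many sources are relevant. Both exponents are optimal.

Several questions remain open. We do not know the exponent for $R\ge3$, or the rate for $R=2$ with moderately many sources. We have not optimized the dependence on K or the horizon thresholds, and our upper bounds use Assumption 2. RS-SE runs in time polynomial in N, m, K and T, but JRS-SE searches an exponentially large class. It would be interesting to attain the exponent 3/5 efficiently.

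## References

O. Atan and M. van der Schaar. Discover relevant sources: A multi-armed bandit approach. Manuscript, UCLA, n.d.

O. Atan and M. van der Schaar. Data-driven online decision making with costly information acquisition. arXiv:1602.03600, 2016.

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

A. Blum, N. Haghtalab, A. Procaccia, and M. Qiao. Collaborative PAC learning. In *NeurIPS*, 2017.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

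D. Foster, A. Krishnamurthy, and H. Luo. Model selection for contextual bandits. In *NeurIPS*, 2019.

A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 30, 2002.

W. Kong, G. Valiant, and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. In *AISTATS*, 2020.

J. Lee, W. Kong, A. Pacchiano, V. Muthukumar, and E. Brunskill. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451, 2023.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54, 2008.

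C. Tekin and M. van der Schaar. Discovering, learning and exploiting relevance. In *NeurIPS*, 2014.
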